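# Provably Invariant Learning without Domain Information or Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant learning predicts a label from its direct causes, and it usually needs environment labels or hand-picked auxiliary variables. TIVA (Tan et al., 2023) instead infers environments from attributes that are independent of the label. Its identifiability theorem concerns feature masks, exact distributions and faithful causal graphs, and we show that its hypotheses conflict as stated. We add one term to the TIVA penalty and prove a necessary and sufficient condition for the new objective to identify the invariant features. Faithfulness can be replaced by an arbitrarily small random perturbation of the label's mechanism alone. All other mechanisms and the mixing function may be adversarial, and the extractors may come from any countable family. For finite-valued features, we give a polynomial-time algorithm that needs $\tilde O(N^2/(\tau^2\delta^2))$ samples, for $N$ candidate environments, margin $\tau$ and error probability $\delta$. This rate is optimal among all algorithms up to logarithmic factors. When valid auxiliary variables are supplied, a number of samples logarithmic in $N$ suffices.

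## 1. Introduction

A model trained by empirical risk minimization uses every feature that helps on the training data, and it can fail when the distribution shifts. Invariant learning addresses this by keeping the direct causes $X_v$ of the label $Y$ and discarding the spurious features $X_s$ (Peters et al., 2016; Arjovsky et al., 2019). The standard methods need data divided into environments. ZIN (Lin et al., 2022) infers the division from auxiliary variables, which an expert must certify. TIVA (Tan et al., 2023) dispenses with the expert and uses any features $X_\perp$ that are independent of $Y$.

Theorem 1 of Tan et al. (2023) asserts that the TIVA objective selects exactly $X_v$ among all feature masks, provided that each spurious feature $X_s^k$ admits an environment index $E$, computed from $X_\perp$, with

$$H(Y\mid X_s^k)-H(Y\mid X_s^k,E)\ge C>0. \tag{1}$$

The proof uses faithfulness of the whole causal graph and exact knowledge of independence. It also assumes that adding features never removes a penalty (their Assumption 2) and that dropping an invariant feature always raises the risk (their Assumption 3).

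*When can a variable that looks independent of the label be trusted, and how much data does that take?* Our starting point is that the law of the input given $(X_v,Y)$ does not involve the label's mechanism. If that one mechanism is generic, then independence from $Y$ forces independence from $(X_v,Y)$, whatever the rest of the system does. A quantitative form of this fact governs the sample complexity.

Our contributions are the following.

- We show that the original objective cannot have $X_v$ as its unique minimizing mask when other features are present, and we repair it (Proposition 1).
- We give a necessary and sufficient condition, weaker than (1), for the repaired objective to identify $X_v$. The result covers unfaithful distributions, hidden variables and scrambled inputs, and it does not assume their Assumptions 2 and 3 (Theorem 1).
- We give an efficient finite-sample algorithm and a lower bound that matches it up to logarithms. With $d$ features as candidates, identification takes $\tilde\Theta(d^2)$ samples, against $O(\log d)$ with certified auxiliary variables (Theorems 2 and 3).

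Section 2 reviews earlier work. Section 3 presents the objective, its analysis and the algorithm. Section 4 treats sample complexity, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Related Work

With observed environments, the most predictive invariant set is well understood, and it may contain effects of $Y$ (Pfister et al., 2021; Gu et al., 2024). Without environments, EIIL (Creager et al., 2021) and HRM (Liu et al., 2021) rely on inductive biases about the spurious features. Lin et al. (2022) prove that some extra assumption is unavoidable, and they analyze identification from given auxiliary variables. Bodik and Chavez-Demoulin (2023) and Yang et al. (2026) work from a single distribution by restricting the form of the target's mechanism, for example to additive noise. We require that mechanism to be generic and impose no functional form on it.

Faithfulness is known to be typical when *all* mechanisms are generic (Meek, 1995; Boeken et al., 2024). It does not yield uniform consistency (Robins et al., 2003). Finite-sample analyses therefore usually assume strong faithfulness (Kalisch and Bühlmann, 2007), which fails on a large set of parameters (Uhler et al., 2013). Our bounds randomize a single mechanism and are uniform over all the others.

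Several ingredients come from earlier work. Bounding the volume where a covariance polynomial is small follows Meek (1995) and Uhler et al. (2013). Perturbing a worst-case instance is the smoothed analysis of Spielman and Teng (2004). Replacing faithfulness by independence of mechanisms was advocated by Lemeire and Janzing (2013). Our penalty amounts to class-conditional independence, which Li et al. (2018) and Veitch et al. (2021) use with supplied domains or attributes. The link between marginal independence and common ancestors is classical (see Textor et al., 2015). To our knowledge, the identification theorem under label-only smoothing and the two sample-size bounds are new.

## 3. Method

### 3.1. Preliminaries

The input $X$ is a random vector, the label $Y$ lies in $\{0,\dots,L-1\}$ with $L\ge2$, and the invariant features are $X_v=\Phi_v(X)$. Logarithms are natural. The data are generated by

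$$X_v\sim\pi,\qquad Y\mid X_v\sim\eta(\cdot\mid X_v),\qquad X\mid X_v,Y\sim Q(\cdot\mid X_v,Y). \tag{2}$$

We call $\eta$ the *label mechanism* and $(\pi,Q)$ the *background*.

Every acyclic structural causal model in which $X_v$ are the parents of $Y$ has this form, with a background that does not depend on $\eta$. To sample from $Q$, draw the non-descendants of $Y$ given $X_v$, generate the descendants from their structural equations, and apply the mixing function. Thus $Q$ absorbs hidden variables, deterministic relations and scrambling.

An *extractor* is a measurable map from inputs to a Euclidean space. We often write $\Phi$ for $\Phi(X)$. We fix countable families $\mathcal F$ of predictive extractors and $\mathcal U$ of environment extractors, both containing a constant map. We assume that $\mathcal F$ contains $\Phi_v$ and is closed under concatenation, up to one-to-one recoding. Feature masks on an unscrambled input are the basic example.

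**Definition 1** (Smoothed Label Mechanism)**.** Let $\mathcal A$ be the family of singletons if $X_v$ takes finitely many values, and the family of rational boxes otherwise. Fix a mechanism $\eta^0$. For $y\ge1$, put

$$\eta(y\mid x)=\eta^0(y\mid x)+\sum_{A\in\mathcal A}\xi_{A,y}\,1\{x\in A\},$$

and give the remaining probability to class $0$. The $\xi_{A,y}$ are independent and uniform on $[-\sigma_A,\sigma_A]$. The radii $\sigma_A>0$ are summable and small enough that $\eta$ is almost surely positive.

The background, $\eta^0$ and all candidate families are fixed before $\xi$ is drawn. If $X_v$ is finite-valued, our almost-sure statements hold for Lebesgue-almost every table $\eta$. In both cases, the indicators of the sets in $\mathcal A$ span a dense subspace of $L^2(\pi)$.

### 3.2. Penalizing Joint Dependence on the Inferred Environments

As in TIVA, an adversary chooses $u\in\mathcal U$ with $u(X)\perp Y$, together with a measurable soft assignment $v$ to $K\ge2$ environments. The index $E$ is drawn from $v(u(X))$ with fresh randomness. Below, $\sup_E$ ranges over all these choices.

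We keep Assumption 1 of Tan et al. (2023), so that optimal cross-entropy risks equal conditional entropies. Their population objective is then

$$H(Y\mid\Phi)+\lambda\sup_E I(Y;E\mid\Phi). \tag{3}$$

**Proposition 1.** *The mask that keeps every feature minimizes (3) for every $\lambda\ge0$. Even if masks may not use label-independent features, there is a faithful model satisfying (1) in which $\Phi_v$ minimizes (3) for no $\lambda$.*

*Proof.* The full mask has the smallest risk. Its penalty is zero because $E\perp Y\mid X$.

For the second claim, take a faithful binary model on the graph with edges $X_1\to Y\to X_3\leftarrow X_2$ and $X_1\to X_2\leftarrow X_4$. Only $X_4$ is independent of $Y$. It is d-connected to $Y$ given $X_2$, and also given $X_3$, so (1) holds. However, $Y\perp X_4\mid X_1,X_2,X_3$. The mask $\{1,2,3\}$ therefore has zero penalty, and its risk is strictly below $H(Y\mid X_1)$. □

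The first claim reflects a conflict among the original hypotheses. Assumption 2 of Tan et al., as used in their proof, requires $I(Y;E\mid X_s^k,X')$ to be at least a positive multiple of $I(Y;E\mid X_s^k)$ for every set of features $X'$. For $X'=X_\perp$ the former is zero, which contradicts (1).

The objective must therefore change. We penalize the dependence of $E$ on the representation and the label jointly:

$$\mathcal L_\lambda(\Phi)=H(Y\mid\Phi)+\lambda J(\Phi),\qquad J(\Phi)=\sup_E I(\Phi,Y;E). \tag{4}$$

We call this objective J-TIVA. The value $\lambda=\infty$ stands for the constraint $J(\Phi)=0$.

**Remark 1.** Since $I(\Phi,Y;E)=I(Y;E\mid\Phi)+I(\Phi;E)$, the change adds one term to (3). The new penalty cannot decrease when features are added, so no analogue of their Assumption 2 is needed.

### 3.3. Theoretical Analysis

#### 3.3.1. What Does Independence from the Label Tell Us?

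We use three properties of extractors.

- $u\in\mathcal U$ is *exogenous* if $u\perp(X_v,Y)$.
- $\Phi\in\mathcal F$ is *leaky* if $Y\not\perp\Phi\mid X_v$.
- $\Phi\in\mathcal F$ is *exposed* if $u\not\perp(\Phi,X_v,Y)$ for some exogenous $u\in\mathcal U$.

For positive $\eta$, all three depend only on the background. Indeed, $u$ is exogenous when its law under $Q(\cdot\mid x,y)$ is the same for almost all $(x,y)$. An extractor is non-leaky when its law under $Q(\cdot\mid x,y)$ does not vary with $y$, for almost all $x$. It is unexposed when it is independent of each exogenous $u$ under almost every $Q(\cdot\mid x,y)$.

Our results hold under either of two alternatives. The first is the setting of Tan et al. (2023).

**Assumption 1.** *One of the following holds.*

*(a) The features are non-constant nodes of a causal DAG, possibly with hidden nodes, and $X_v$ consists of all parents of $Y$. The distribution is Markov and faithful, and $\mathcal F$ and $\mathcal U$ are the feature masks.*

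*(b) The label mechanism is smoothed. The background and the countable families are arbitrary.*

The following lemma is the key to case (b).

**Lemma 1** (Anti-concentration)**.** *Let $\eta$ be smoothed. Fix a measurable $f$ with values in $[0,1]$, and put $a_y(x)=\int f\,dQ(\cdot\mid x,y)$. Let $A,A'\in\mathcal A$ have positive probability, and let $\Delta_y$ be the $\pi$-average of $a_y$ over $A$ minus its $\pi$-average over $A'$. If $\Delta_y\neq0$, then for $0<t\le1$,*

$$\Pr_\xi\Big(\big|\mathrm{Cov}(f(X),1\{Y=y\})\big|\le t\Big)\le\frac{2t\log(e/t)}{\sigma_A\sigma_{A'}\,\pi(A)\pi(A')\,|\Delta_y|}.$$

*Proof.* Let $y'=0$ if $y\ne0$, and $y'=1$ otherwise. One coefficient of $\xi$ moves probability between the classes $y'$ and $y$ on $A$, and another does so on $A'$. Condition on all the other coefficients.

Let $s$ and $s'$ be the signed total masses that these two coefficients move into class $y$. They are independent and uniform on intervals of lengths $2\sigma_A\pi(A)\le1$ and $2\sigma_{A'}\pi(A')$. The probability $p=P(Y=y)$ equals $s+s'$ plus a constant. Hence $(p,s)$ has density at most $1/(4\sigma_A\sigma_{A'}\pi(A)\pi(A'))$.

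Hold $p$ fixed, so that $s'$ falls as $s$ rises. Then $\mathbb E[f\,1\{Y=y\}]$ is affine in $s$ with slope $\Delta_y$, and $\mathbb E[f]$ is affine in $s$ with slope $\Delta_y-\Delta_{y'}$. The covariance is therefore affine in $s$ with slope

$$\beta(p)=(1-p)\Delta_y+p\,\Delta_{y'}.$$

For every $r>0$, the set $\{p\in[0,1]:|\beta(p)|\le r\}$ has length at most $4r/|\Delta_y|$. This is trivial if $r\ge|\Delta_y|/2$. Otherwise, since $\beta(0)=\Delta_y$, either the set is empty or the slope of $\beta$ has magnitude at least $|\Delta_y|/2$.

The region of $(p,s)$ where the covariance has magnitude at most $t$ thus has area at most

$$\int_0^1\min\Big\{1,\frac{2t}{|\beta(p)|}\Big\}dp\le\int_0^1\min\Big\{1,\frac{8t}{|\Delta_y|w}\Big\}dw\le t+\frac{8t\log(1/t)}{|\Delta_y|}\le\frac{8t\log(e/t)}{|\Delta_y|}.$$

The first inequality integrates over level sets, the second splits the integral at $w=t$, and the third uses $|\Delta_y|\le1$. Multiplying by the density bound proves the claim. □

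**Lemma 2.** *Under Assumption 1, and with probability one in case (b), the following hold for all $u\in\mathcal U$ and $\Phi\in\mathcal F$.*

1. *If $u\perp Y$, then $u$ is exogenous.*
2. *If $u\perp(\Phi,Y)$, then $u\perp(\Phi,X_v,Y)$.*
3. *If $\Phi$ is not leaky and $H(Y\mid\Phi)=H(Y\mid X_v)$, then $X_v$ is almost surely a function of $\Phi$.*

The proof is in Appendix A.1. Part 1 strengthens Lemma 1 of Tan et al. (2023), which assumes faithfulness and concludes that $Y\perp u\mid X_v$.

#### 3.3.2. Which Condition Gives Identifiability?

**Condition 1** (Exposure Condition)**.** *Every leaky $\Phi\in\mathcal F$ is exposed.*

Let $C_*$ be the infimum of the positive values of $J$ on $\mathcal F$. It is positive whenever $\mathcal F$ is finite.

**Theorem 1** (Identifiability of J-TIVA)**.** *Let Assumption 1 hold. Take $\lambda=\infty$ or, if $C_*>0$, any $\lambda>H(Y)/C_*$. The following hold, with probability one in case (b).*

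1. *If Condition 1 holds, the minimizers of (4) are exactly the unexposed extractors that determine $X_v$. Each satisfies $P(Y\mid\Phi)=P(Y\mid X_v)$. Up to one-to-one recoding, $\Phi_v$ is the unique minimizer that is a function of every other minimizer.*
2. *If Condition 1 fails, no extractor with $P(Y\mid\Phi)=P(Y\mid X_v)$ minimizes (4).*

The conclusion sought by Tan et al. follows, with their constant $C$ and with no upper limit on $\lambda$.

**Corollary 1** (Feature Selection)**.** *Let Assumption 1 hold, with $\mathcal F$ and $\mathcal U$ the masks on $X=[X_v,X_s,X_\perp]$. Suppose that no feature is constant and that no coordinate of $X_v$ is a function of the remaining coordinates of $X_v$. With probability one in case (b), if $X_\perp\perp Y$ and every spurious feature satisfies (1), then $\Phi_v$ is the unique minimizer of (4) for every $\lambda>H(Y)/C$.*

Both are proved in Appendix A.2.

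**Remark 2.** A failure of Condition 1 is an ambiguity in the data. If $\Phi$ is leaky and unexposed, put $X_v'=(X_v,\Phi)$. The factorization $P(X_v')P(Y\mid X_v')P(X\mid X_v',Y)$ is another model of the form (2). It has the same observed law and the same exogenous extractors, but a different invariant predictor.

#### 3.3.3. When Does the Condition Hold?

**Faithful graphs.** In case (a), Condition 1 holds exactly when every observed descendant of $Y$ depends on some label-independent feature. To see this, note that a mask is leaky exactly when it contains a descendant of $Y$. It is exposed exactly when one of its features shares an ancestor with a label-independent feature. Unlike (1), the condition asks nothing of non-descendants. For example, an observed ancestor of $Y$ that is not a parent always violates (1), but it is harmless here.

**Unfaithful distributions.** Let $Y$ be binary, let $X_z$ be an independent fair bit, and let $X_s=Y\oplus X_z$. This describes a spurious correlation that reverses between two equally large environments. Each of $X_s$ and $X_z$ is independent of $Y$, but together they determine it. For every positive $\eta$, the distribution is therefore faithful to no DAG. Corollary 1 applies in case (b), with $X_\perp=X_z$ and $C=H(Y)$.

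**Scrambled inputs.** Let $X=q(X_v,X_s,X_z)$, where all variables are finite-valued and $q$ is an unknown injection. Let $\mathcal F$ and $\mathcal U$ consist of all partitions of the input space. Suppose that $X_z\perp(X_v,Y)$, that $X_s$ and $Y$ are binary, and that

$$P(X_s=Y\mid X_v,Y,X_z=z)=p_z\in(0,1),$$

with $p_z\notin\{p_{z'},1-p_{z'}\}$ for some $z,z'$.

If $\Phi$ is unexposed, its law given $(X_v,Y,X_z)$ does not vary with $X_z$. Each of its conditional probabilities lies in $\{0,p_z,1-p_z,1\}\cap\{0,p_{z'},1-p_{z'},1\}=\{0,1\}$. Since $(X_s,X_z)$ has full support given $(X_v,Y)$, the extractor $\Phi$ is a function of $X_v$. Thus Condition 1 holds, and for almost every $\eta$ every minimizer is a one-to-one recoding of $X_v$.

**Remark 3.** Countability of $\mathcal U$ cannot simply be dropped. Let $X_v$ take three values, let $Y$ be binary, and let the input contain independent uniform noise $W$. Independence of $1\{W\le g(X_v)\}$ from $Y$ is one homogeneous linear constraint on $g\in(0,1)^3$, and constant $g$ satisfy it. So non-constant solutions exist for every $\eta$, and they are not exogenous.

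### 3.4. Algorithm

Exact independence cannot be verified from a sample, so the algorithm uses thresholds. It takes a list of extractors $\Phi_1,\dots,\Phi_d$, each with at most $b$ values. It also takes a family $\mathcal R$ of $N$ functions from inputs to $[0,1]$, which are membership weights of candidate environments. For selection among binary features, both lists can simply be the features. Define

$$T(\rho)=\max_y\big|\mathrm{Cov}(\rho,1\{Y=y\})\big|,\qquad S(k,\rho)=\max_{z,y}\big|\mathrm{Cov}(\rho,1\{\Phi_k=z,Y=y\})\big|,$$

and let $\hat T$ and $\hat S$ be their plug-in estimates.

**Algorithm 1** (J-TIVA screening)

*Input:* $n$ independent samples and a margin $\tau\in(0,1]$.

1. Set $\epsilon=3\sqrt{\log(10NdbLn)/(2n)}$.
2. *Find environments.* Let $\hat{\mathcal R}=\{\rho\in\mathcal R:\hat T(\rho)\le\epsilon\}$.
3. *Select features.* Return $\hat V=\{k:\hat S(k,\rho)\le\tau/2\text{ for all }\rho\in\hat{\mathcal R}\}$.

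Once the candidates are evaluated on the sample, the running time is $O(Nd(n+bL))$.

## 4. Sample Complexity

In this section, $X_v$ takes $m$ values and $\eta$ is smoothed with a common radius $\sigma$. Probabilities are over both $\xi$ and the sample. We call $\rho\in\mathcal R$ *exogenous* if $\mathbb E[\rho\mid X_v,Y]$ is constant. We call $\Phi_k$ *$\tau$-exposed* if $S(k,\rho)\ge\tau$ for some exogenous $\rho\in\mathcal R$.

### 4.1. Upper Bound

**Theorem 2** (Finite-Sample Identifiability)**.** *Suppose that $\epsilon\le\tau/12$. For every background and every $\eta^0$, with probability at least*

$$1-\frac1n-\frac{32\,m^2N\,\epsilon\log(e/\epsilon)}{\sigma^2\tau},$$

*Algorithm 1 keeps every $\Phi_k$ that is a function of $X_v$ and removes every $\tau$-exposed $\Phi_k$.*

The proof is in Appendix A.3. In particular, if every non-invariant feature is $\tau$-exposed, the invariant features are recovered exactly, outside an event of probability $\delta$, from

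$$n=\tilde O\!\left(\frac{m^4N^2}{\sigma^4\tau^2\delta^2}\right)$$

samples. No lower bound on the nonzero dependences between candidates and the label is assumed.

Inequality (1) supplies such a margin. Suppose that $\mathcal R$ contains the $K$ membership weights of the index $E$ in (1). They are almost surely exogenous by Lemma 2. For $s,t\in[0,1]$, Cauchy–Schwarz and $\int_0^1(1+\log w)^2dw=1$ give $|s\log s-t\log t|\le\sqrt{|s-t|}$. Write $I(X_s^k,Y;E)$ as the entropy of the product law minus that of the joint law, and compare the two cell by cell. This gives

$$C\le I(X_s^k,Y;E)\le bLK\max_\rho\sqrt{S(k,\rho)},$$

where the maximum is over those $K$ weights. Hence one may take $\tau=(C/(bLK))^2$.

### 4.2. Lower Bound

If the exogenous candidates were certified in advance, as in ZIN, we could use them as $\hat{\mathcal R}$. Hoeffding's inequality would then show that $O(\tau^{-2}\log(NdbL/\delta))$ samples suffice. Without certification, no method comes close to this.

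**Theorem 3** (Price of Missing Domain Information)**.** *There is an absolute constant $c>0$ with the following property. Let $d\ge5$, $n\ge1$, $0<\sigma\le1/2$ and $0<\tau\le1/128$. For every estimator, possibly randomized, there is a smoothed model with a binary label and $d$ binary features, exactly one of them invariant, such that:*

1. *with the features as candidates, every non-invariant feature is $\tau$-exposed, whatever $\eta$ is drawn;*
2. *the estimator fails to name the invariant feature with probability at least $c\min\{1,\,d/(\tau\sqrt n)\}$.*

The proof is in Appendix A.4. For $\delta<c$, error probability $\delta$ thus requires $n\ge c^2d^2/(\tau^2\delta^2)$. Here $N=d$ and $m=2$, so for fixed $\sigma$ Theorem 2 is optimal in $N$, $\tau$ and $\delta$ simultaneously, up to logarithmic factors.

## 5. Conclusion and Discussion

Variables that are independent of the label can replace domain information without faithfulness of the causal graph. It is enough that the label's own mechanism is generic. The joint penalty then identifies the invariant features exactly when every leaky extractor is exposed. Finding the independent variables from data has a cost: the sample size is quadratic in the number of candidates, where certified variables need only a logarithm.

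These results concern a modified objective, which Proposition 1 shows to be unavoidable. They assume a finite label set and that all direct causes of the label can be recovered from the input. The finite-sample results also require finite-valued features. We have not closed the logarithmic gap between Theorems 2 and 3 or optimized the dependence on $m$ and $\sigma$, and we report no experiments.

## A. Proofs

### A.1. Proof of Lemma 2

The hypothesis of part 3 gives $H(Y\mid\Phi)=H(Y\mid\Phi,X_v)$. Hence it implies

$$Y\perp X_v\mid\Phi\qquad\text{and}\qquad P(Y\mid\Phi)=\eta(\cdot\mid X_v). \tag{5}$$

**Case (a).** Suppose that $u\perp(\Phi,Y)$. The two masks are disjoint, since no feature is constant. By faithfulness, the nodes of $u$ share no ancestor with the nodes of $(\Phi,Y)$, where each node counts as its own ancestor. Adding the parents of $Y$ adds no ancestors, so the Markov property gives part 2. Part 1 is the case of constant $\Phi$. For part 3, adjacent nodes are never d-separated, so (5) forces the mask to contain every parent of $Y$.

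**Case (b).** By countability, it suffices to show that each implication holds almost surely for fixed $u$ and $\Phi$.

**Step 1.** Suppose that $u$ is not exogenous. Then there is a rational box $B$ such that, for $f=1\{u\in B\}$, the function $(x,y)\mapsto a_y(x)$ is not almost everywhere constant.

If each $a_y$ is almost everywhere constant, these constants are not all equal. They are the values $\mathbb E[f\mid Y=y]$, so $u\not\perp Y$.

Otherwise, some $a_y$ is non-constant. Its averages over the sets in $\mathcal A$ of positive probability cannot all equal one number $\bar a$, for then $a_y-\bar a$ would be orthogonal to a dense subspace. Lemma 1 with $t\to0$ now shows that $u\not\perp Y$ almost surely. This proves part 1.

**Step 2.** For part 2 we may assume, by part 1, that $u$ is exogenous. Its law then does not depend on $\eta$. Suppose that $u\not\perp(\Phi,X_v,Y)$. There are rational boxes $B,B'$ and a label $y$ such that, for

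$$g=1\{\Phi\in B'\}\big(1\{u\in B\}-P(u\in B)\big),$$

the function $g_y(x)=\int g\,dQ(\cdot\mid x,y)$ is not almost everywhere zero. Choose $A\in\mathcal A$ with $\int_Ag_y\,d\pi\ne0$.

The quantity $\mathbb E[g\,1\{Y=y\}]=\int g_y(x)\eta(y\mid x)\,d\pi(x)$ is affine with nonzero slope in $\xi_{A,y}$, or in $\xi_{A,1}$ if $y=0$. It is therefore almost surely nonzero, and then $u\not\perp(\Phi,Y)$.

**Step 3.** Let $\Phi$ be non-leaky. The joint law of $(X_v,\Phi)$ then does not depend on $\eta$. Let $\mathcal H\subseteq L^2(\pi)$ be the closed subspace of functions of $X_v$ that are almost surely functions of $\Phi$.

If $\Phi$ does not determine $X_v$, then $\mathcal H$ is a proper subspace, so $1_A\notin\mathcal H$ for some $A\in\mathcal A$. Given the other coefficients, at most one value of $\xi_{A,1}$ puts $\eta(1\mid\cdot)$ in $\mathcal H$. Thus (5) has probability zero. □

### A.2. Proofs of Theorem 1 and Corollary 1

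We work on the event that the conclusions of Lemma 2 hold.

**Step 1.** We have $J(\Phi)=0$ if and only if $u\perp(\Phi,Y)$ for every $u\in\mathcal U$ with $u\perp Y$. One direction is data processing. For the other, take $E$ to be the indicator of an arbitrary event determined by $u$. By parts 1 and 2 of Lemma 2, it follows that $J(\Phi)=0$ exactly when $\Phi$ is unexposed.

In particular, $\mathcal L_\lambda(\Phi_v)=H(Y\mid X_v)\le H(Y)$. Every exposed extractor has $\mathcal L_\lambda(\Phi)>H(Y)$ by the choice of $\lambda$, so it is not a minimizer.

**Step 2.** Suppose that Condition 1 holds. An unexposed $\Phi$ is then non-leaky, so

$$\mathcal L_\lambda(\Phi)=H(Y\mid\Phi)\ge H(Y\mid\Phi,X_v)=H(Y\mid X_v).$$

Equality holds if $\Phi$ determines $X_v$, and by part 3 of Lemma 2 it holds only then. In that case (5) gives $P(Y\mid\Phi)=P(Y\mid X_v)$. Since $\Phi_v$ is a minimizer and every minimizer determines it, the first assertion follows.

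**Step 3.** Suppose that some $\Phi$ is leaky and unexposed. The concatenation $(\Phi,\Phi_v)$ is also unexposed, and its objective is $H(Y\mid\Phi,X_v)<H(Y\mid X_v)$. Any extractor whose predictor is $P(Y\mid X_v)$ has objective at least $H(Y\mid X_v)$. This proves the second assertion. □

*Proof of Corollary 1.* As above, $\mathcal L_\lambda(\Phi_v)=H(Y\mid X_v)$. A mask containing $X_s^k$ has

$$J(\Phi)\ge I(X_s^k,Y;E)\ge I(Y;E\mid X_s^k)\ge C,$$

so its objective exceeds $H(Y)$.

Every other mask lies within $[X_v,X_\perp]$. Since $X_\perp\perp(X_v,Y)$ by Lemma 2, such a mask is non-leaky and has risk at least $H(Y\mid X_v)$. If it contains a coordinate of $X_\perp$, its penalty is positive, because $E$ can be a non-constant function of that coordinate. If it is a proper subset of $X_v$, it does not determine $X_v$, so its risk is strictly larger by part 3 of Lemma 2. □

### A.3. Proof of Theorem 2

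We first control the sampling error. We then show that a candidate which varies little with $X_v$ cannot remove an invariant feature, and that the other candidates are unlikely to be accepted.

**Step 1.** The covariances in $T$ and $S$ involve at most $5NdbL$ means of $[0,1]$-valued variables. For every $\eta$, Hoeffding's inequality shows that all of them are estimated within $\epsilon/3$, except with probability at most $10NdbL\,e^{-2n\epsilon^2/9}=1/n$. On this event, $|\hat T-T|\le\epsilon$ and $|\hat S-S|\le\epsilon$ for all arguments.

Every exogenous $\rho$ has $T(\rho)=0$, so it belongs to $\hat{\mathcal R}$. Since $\tau-\epsilon>\tau/2$, every $\tau$-exposed extractor is removed. Moreover, every $\rho\in\hat{\mathcal R}$ has $T(\rho)\le2\epsilon$.

**Step 2.** For $\rho\in\mathcal R$, let $a_y(x)=\int\rho\,dQ(\cdot\mid x,y)$ and

$$\omega(\rho)=\max_{y,x,x'}\pi(x)\pi(x')\,|a_y(x)-a_y(x')|.$$

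This number depends only on the background. We claim that if $\Phi_k$ is a function of $X_v$, then

$$S(k,\rho)\le T(\rho)+2m^2\omega(\rho). \tag{6}$$

Choose $x_0$ with $\pi(x_0)\ge1/m$. For any set $D$ of values of $X_v$,

$$\mathrm{Cov}(\rho,1\{X_v\in D,Y=y\})=\sum_{x\in D}\pi(x)\eta(y\mid x)\big(a_y(x)-a_y(x_0)\big)+P(X_v\in D,Y=y)\big(a_y(x_0)-\mathbb E\rho\big).$$

Each summand has magnitude at most $m\,\omega(\rho)$, so the sum has magnitude at most $m^2\omega(\rho)$. Taking $D$ to be the whole range gives

$$P(Y=y)\,|a_y(x_0)-\mathbb E\rho|\le T(\rho)+m^2\omega(\rho).$$

This bounds the last term for every $D$, and (6) follows.

**Step 3.** Call $\rho$ *unsafe* if $\omega(\rho)>\tau/(8m^2)$. For an unsafe $\rho$, apply Lemma 1 to the label and the two singletons that attain $\omega(\rho)$. This gives

$$\Pr_\xi\big(T(\rho)\le2\epsilon\big)\le\frac{4\epsilon\log(e/\epsilon)}{\sigma^2\omega(\rho)}\le\frac{32m^2\epsilon\log(e/\epsilon)}{\sigma^2\tau}.$$

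By a union bound, with the probability stated in the theorem, the event of Step 1 holds and $\hat{\mathcal R}$ contains no unsafe candidate. For every $\rho\in\hat{\mathcal R}$ and every $\Phi_k$ that is a function of $X_v$, inequality (6) then yields

$$\hat S(k,\rho)\le\epsilon+2\epsilon+\tau/4\le\tau/2.$$

Hence $k\in\hat V$. □

### A.4. Proof of Theorem 3

We build two priors on models. Under the first, $X_1$ is invariant and an exogenous feature exposes $X_2$. Under the second, the roles are exchanged. Many decoy features are included, so that one of them is likely to look exogenous by accident.

**Step 1 (The distributions).** Put $h=\lfloor(d-3)/2\rfloor\ge d/6$ and $\kappa=32\tau/3\le1/12$. Partition $[-1/2,1/2]$ into cells $I_1,\dots,I_h$ of length $1/h$.

Given $\theta=(p,s_1,t_1,s_2,t_2)$, let $P(Y=1)=p$, and let the bits $X_1,X_2$ be independent given $Y$, with

$$P(X_a=1\mid Y=0)=s_a,\qquad P(X_a=1\mid Y=1)=t_a.$$

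Let $R$ be an independent fair bit. Given offsets $c_{a,i}\in I_i$, draw conditionally independent bits $D_{a,i}$, for $a\in\{1,2\}$ and $i\le h$, with

$$P(D_{a,i}=1\mid X_1,X_2,Y,R)=\frac38+\frac R4+\kappa\,(X_a-c_{a,i}Y)\in\Big[\frac14,\frac34\Big].$$

The features are $X_1$, $X_2$, $R$ and the $D_{a,i}$, together with a copy of $R$ if $d$ is even. Let $i_a$ index the cell containing $t_a-s_a$, when there is one, and put $e_a=c_{a,i_a}-(t_a-s_a)$.

**Step 2 (The priors).** Under the prior $\Pi_1$, the invariant feature is $X_1$. Draw the following independently.

- Draw $\pi_1=P(X_1=1)$ uniformly from $(0,1)$.
- Cover $[0,1]$ by $\lceil1/(2\sigma)\rceil\le1/\sigma$ subintervals of length $2\sigma$. Draw each of $\eta^0(1\mid0)$ and $\eta^0(1\mid1)$ uniformly from their midpoints.
- Draw $(s_2,t_2)$ uniformly from $[1/4,3/4]^2$.
- Draw each $c_{a,i}$ uniformly from $I_i$.

Finally, reset $c_{2,i_2}$ to $t_2-s_2$. These choices fix the background and $\eta^0$ without reference to $\xi$. The parameters $(p,s_1,t_1)$ are then determined by $\pi_1$ and $\eta$. The prior $\Pi_2$ is obtained by exchanging the indices $1$ and $2$.

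We check the first assertion for $\Pi_1$. The bit $R$ is exogenous. So is $Z=D_{2,i_2}$, because $\mathbb E[Z\mid X_1,Y]=1/2+\kappa s_2$. For a label $y$ with $P(Y=y)\ge1/2$,

$$\mathrm{Cov}(Z,1\{X_2=1,Y=y\})=P(Y=y)\,\kappa\,\mathrm{Var}(X_2\mid Y=y)\ge\frac{3\kappa}{32}=\tau.$$

Also, $\mathrm{Cov}(R,1\{D_{a,i}=1,Y=y\})\ge1/32$ and $\mathrm{Cov}(R,1\{R=1,Y=y\})\ge1/8$. Thus every feature other than $X_1$ is $\tau$-exposed, for every $\eta$. The case of $\Pi_2$ is symmetric.

**Step 3 (Overlap of the priors).** Under $\Pi_1$ and the smoothing, each of $\eta(1\mid0)$ and $\eta(1\mid1)$ has density at least $1/2$ on $(0,1)$. Hence the triple $(\pi_1,\eta(1\mid0),\eta(1\mid1))$ has density at least $1/4$ on $(0,1)^3$.

This triple and the triple $(p,s_1,t_1)$ both parametrize the positive joint tables of $(X_1,Y)$. Their Jacobians are $\pi_1(1-\pi_1)$ and $p(1-p)$, respectively. The pair $(s_2,t_2)$ is independent of them and has density $4$. So on $\Theta=[1/4,3/4]^5$, the density of $\theta$ is at least

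$$\frac14\cdot\frac{p(1-p)}{\pi_1(1-\pi_1)}\cdot4\ge\frac34.$$

The same bound holds under $\Pi_2$.

Given $\theta\in\Theta$, the offsets other than $c_{1,i_1}$ and $c_{2,i_2}$ have the same law under both priors. Condition on them as well. Under $\Pi_1$, we have $e_2=0$ and $c_{1,i_1}$ is uniform on its cell. Under $\Pi_2$, we have $e_1=0$ and $c_{2,i_2}$ is uniform on its cell. Set

$$\gamma=\min\Big\{\frac1h,\frac1{5\kappa\sqrt n}\Big\}.$$

Under $\Pi_a$, the event $|e_a|\le\gamma$ has conditional probability at least $h\gamma$.

**Step 4 (Testing).** Compare the distributions given by $(e_1,0)$ and $(0,e_2)$, where $|e_1|,|e_2|\le\gamma$. They differ only in the conditional probabilities of two bits, each by at most $\kappa\gamma$. For Bernoulli parameters $\alpha,\alpha'\in[1/4,3/4]$, the Kullback–Leibler divergence is at most

$$\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}\le\frac{16}3(\alpha-\alpha')^2.$$

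The divergence between the two laws of the sample is therefore at most $\frac{32}3n\kappa^2\gamma^2<\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The correct answers in the two models differ, so the estimator's two error probabilities sum to at least $1/2$. This holds for every such pair $e_1,e_2$. Hence, for at least one $a\in\{1,2\}$, the error is at least $1/4$ whenever $|e_a|\le\gamma$. The conditional errors under the two priors thus sum to at least $h\gamma/4$.

Now integrate over the remaining offsets and over $\Theta$, which has volume $2^{-5}$. The average errors under $\Pi_1$ and $\Pi_2$ sum to at least $\frac34\cdot2^{-5}\cdot\frac{h\gamma}4$. Consequently, some fixed background and $\eta^0$ have error probability at least

$$\frac{3h\gamma}{1024}\ge\frac3{1024}\min\Big\{1,\frac d{320\,\tau\sqrt n}\Big\}.\qquad\square$$
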